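# Performance Limits for Online Robust PCA – Correlated Low-Rank Entries and Data-Dependent Supports Case

Claude

*Autonomous unpublished manuscript*

**Abstract.** Online robust PCA separates a sparse vector $S_t$ from a vector $L_t$ that lies in a slowly growing subspace. Zhan, Vaswani and Qiu analyzed the ReProCS algorithm for autoregressive $L_t$'s. Their error bound is linear in the number $J$ of subspace changes. It rests on an assumption about the algorithm's own estimates, which they hoped to replace by a support change assumption. Later work did this for supports that are independent of the $L_t$'s. We study what is possible without independence.

Let each change add one direction, and let the autoregressive parameter be $b\in(0,1)$. Let the innovations be i.i.d. between changes, with uncorrelated entries bounded by one and of variance $1/\mu<1$. Let each index be corrupted at most a fraction $\rho$ of the time, and allow measurement noise of norm $\sigma$. We show that, in large enough dimension and with long enough delays between changes, every estimator has worst-case error at least
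$$\sigma\exp\big(\sqrt{\theta J}-O(\log J)\big),\qquad \theta=\mu\log\tfrac1b\,\log\tfrac1{1-\rho},$$
until this reaches the order of the denseness bound $\kappa$. For $\kappa\le0.3$, large outliers, small noise and an accurate initialization, a computationally inefficient estimator attains this exponent up to a factor $(1-\kappa^2)^{-1/2}<1.05$. For $b=0$ and an inexact initial subspace of large enough dimension, the worst-case error of every estimator grows exponentially in $J$, even without noise. For $b>0$, the same is true of ReProCS itself, unless it misidentifies a support.

## I. Introduction

In online robust PCA, each measurement is the sum of a sparse outlier $S_t$ and a vector $L_t$ from a low-dimensional subspace, and both are to be estimated as the data arrive. In video, they are the foreground and the background. Qiu et al. [2] analyzed recursive projected compressive sensing (ReProCS) for this problem, under a model in which new directions join the subspace from time to time. Zhan, Vaswani and Qiu [1] extended the analysis to autoregressive (AR) coefficients with bounded innovations whose entries are pairwise uncorrelated.

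In [1], each new direction adds only a fixed small amount to the bound on the subspace error. One hypothesis, however, is that the part of the new subspace that the algorithm has not yet estimated is dense. The authors proposed to replace it with an assumption on how the support of $S_t$ changes.

Such replacements were obtained in [3]–[5]. For AR data with $b\le0.1$ and a moving-object support model, [4] needs noise and initial error that are only polynomially small in the rank. For $b=0$, [5] allows a constant fraction of outliers per row, and its error does not grow with the number of changes. Both results assume that the supports are independent of the $L_t$'s. This assumption is not in the statement of [1]. It fails, for example, when a sensor malfunctions in response to the signal that it measures.

*Contribution:* We find the rate at which error accumulates when the supports may depend on the data. We use the most benign version of the model of [1]: one new direction per change, equal variances, known change times and large outliers. We also allow bounded noise, as [4] does.

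For $0<b<1$, the worst-case noise amplification of the best estimator is $\exp(\Theta(\sqrt J))$. We identify the constant in the exponent to within 5%, and exactly as the denseness bound tends to zero. For $b=0$, the amplification of the initial error is exponential in $J$. The lower bounds use a single corrupted index and hold for offline estimators. The upper bounds use an inefficient estimator and need small noise and long delays between changes. We also give a noise-free example, for every $0<b<1$, on which ReProCS fails.

The closest earlier impossibility result that we know is the observation that batch robust PCA, under incoherence alone, cannot tolerate row and column outlier fractions above order $1/r$, where $r$ is the rank [6]; see also [5]. There the whole subspace is unknown, whereas here only one direction at a time is new. Optimal errors for Gaussian linear regression with adversarially erased coordinates are obtained in [7]. Error propagation over successive new directions is studied in [8], where the algorithm controls the sampling and the bound is polynomial in the number of directions. To our knowledge, no lower bound that grows with $J$ was known for the model of [1].

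## II. Notation and Background

### A. Notation

A prime denotes transpose. We write $\|\cdot\|$ for the Euclidean or spectral norm and $\|\cdot\|_F$ for the Frobenius norm. The first standard basis vector is $e_1$, and $I_T$ contains the columns of the identity indexed by $T$.

A *basis matrix* has orthonormal columns. For basis matrices of equal size, let
$$\mathrm{SE}(Q,P):=\|(I-QQ')P\|,\qquad \mathrm{SE}_F(Q,P):=\|(I-QQ')P\|_F .$$
These equal $\|QQ'-PP'\|$ and $\|QQ'-PP'\|_F/\sqrt2$, so both are metrics on subspaces.

The denseness coefficient [2] of a basis matrix is $\kappa_s(P):=\max_{|T|\le s}\|I_T'P\|$. Directly from the definition,
$$\kappa_{2s}^2(P)\le2\kappa_s^2(P),\qquad \|(I-PP')u\|^2\ge(1-\kappa_s^2(P))\|u\|^2\ \text{ for $s$-sparse }u. \tag{1}$$

The letter $C$ denotes a sufficiently large constant that may change between uses. Unless stated otherwise, constants depend only on the parameters $b,\mu,\rho$ of Section III. We abbreviate "with probability" to w.p.

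### B. Compressive sensing result

By (1), the restricted isometry constant of order $2s$ of $I-QQ'$ is at most $\kappa_{2s}^2(Q)$. Hence the following is a special case of [9].

**Theorem 2.1.** Let $Q$ be a basis matrix with $\kappa_{2s}(Q)\le0.3$, and let $\Phi=I-QQ'$. Let $x$ be $s$-sparse and $\|y-\Phi x\|\le\xi$. Then every minimizer of $\|\tilde x\|_1$ subject to $\|y-\Phi\tilde x\|\le\xi$ is within distance $7\xi$ of $x$.

### C. Results from probability

**Theorem 2.2** (McDiarmid; Azuma–Hoeffding; see [10]). Let $x>0$.

1. If $Z$ is a function of independent variables, and changing the $k$th one changes $Z$ by at most $c_k$, then $\mathbf P(Z-\mathbf EZ\ge x)\le\exp(-2x^2/\sum_kc_k^2)$.
2. If $Z_1,\dots,Z_N\in[0,1]$ are adapted to a filtration $(\mathcal G_k)$, then $\sum_k(Z_k-\mathbf E[Z_k|\mathcal G_{k-1}])\ge x$ w.p. at most $\exp(-2x^2/N)$.

Austrin and Håstad [11] showed that every large enough subset of the cube supports a pairwise independent distribution. We need the following instance.

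**Lemma 2.3.** For every unit vector $u$ there is a random sign vector $\chi$ with $\mathbf E\chi=0$, $\mathbf E\chi\chi'=I$ and $|u'\chi|\le4$ always.

The next lemma is an anti-concentration bound for AR sums. Its leading term has coefficient one, which is what gives the correct exponent later.

**Lemma 2.4.** Let $0<b<1$, $0<p\le1/2$ and $\tau\ge0$. Let $X_0,\dots,X_{m-1}$ be i.i.d. with a median $x_0$ such that $\mathbf P(|X_0-x_0|\ge\tau)\ge p$. Then, for every real $x$,
$$\mathbf P\Big(\Big|\sum_{k=0}^{m-1}b^kX_k-x\Big|<\frac{\tau b^m}4\Big)\le(1-p)^m+4mp^2\Big(1+\frac{2.2}{\log(1/b)}\Big).$$

Both lemmas are proved in the Appendix.

## III. Problem Definition

For $0\le t<t_{\max}$ we observe
$$M_t=L_t+S_t+W_t\in\mathbb R^n,$$
where $S_t$ has support $T_t$ and $W_t$ is small noise. The setting of [1] is $W_t=0$. We are given an initial subspace estimate $\hat P_0$, the change times and the model parameters. The goal is to estimate the $L_t$'s and their subspace.

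### A. Signal Model

**Signal Model 3.1** (model on $L_t$). Let $0\le b<1$, $\mu\ge1$ and $r_0,J\ge1$. Put $r_j=r_0+j$ and $r=r_J$.

1. The change times $0=t_0<\dots<t_{J+1}=t_{\max}$ satisfy $t_{j+1}-t_j\ge\alpha$. We call $[t_j,t_{j+1})$ *interval $j$*.
2. $P_J$ is an $n\times r$ basis matrix, $P_j$ consists of its first $r_j$ columns, and $P_{j,\rm new}$ is the last column of $P_j$. In interval $j$, $L_t=P_ja_t$.
3. $a_t=ba_{t-1}+\nu_t$, where $a_{-1}=0$ and a zero is appended to $a_{t-1}$ at $t=t_1,\dots,t_J$.
4. The $\nu_t$'s are independent, and identically distributed within each interval. They satisfy $\mathbf E\nu_t=0$, $\mathbf E\nu_t\nu_t'=I/\mu$ and $\|\nu_t\|_\infty\le1$.

The subscript "new" on $a_t$ or $\nu_t$ denotes its last entry, and the subscript $*$ denotes the other entries.

### B. Denseness and support change

**Assumption 3.2.** Let $s\ge1$, $0<\kappa\le0.3$, $0<\rho<1$ and $S_{\min}>0$. The following hold surely.

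1. $\kappa_{2s}(P_J)\le\kappa$ and $\mathrm{SE}_F(\hat P_0,P_0)\le\zeta$.
2. $|T_t|\le s$, the nonzero entries of $S_t$ have magnitude at least $S_{\min}$, and $\|W_t\|\le\sigma$.
3. Each index belongs to $T_t$ for at most $\rho\alpha$ out of any $\alpha$ consecutive times.

An *instance* consists of $P_J$, $\hat P_0$, the innovation laws and a rule for generating $S_t$ and $W_t$, subject to Signal Model 3.1 and Assumption 3.2. The rule may depend on the innovations in any way.

**Definition 3.3.** Let $\gamma:=1/(1-b)$, so that $\|a_t\|_\infty\le\gamma$, and let $\phi:=1/(1-\kappa^2)<1.1$. For $b>0$, let
$$\beta:=\log\frac1b,\qquad \ell:=\log\frac1{1-\rho},\qquad\theta:=\mu\beta\ell .$$
For $\mu>1$, let $\delta_*:=\min\{1/2,(\mu-1)/17\}$.

## IV. The Algorithms and Their Performance Limits

### A. Recursive Projected CS and a refitting variant

Both algorithms below keep a basis matrix $\hat P$. With $\Phi=I-\hat P\hat P'$, they apply the *projected CS step* of [2] to each frame:

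- Minimize $\|x\|_1$ subject to $\|\Phi(M_t-x)\|\le\xi$. Let $\hat T_t$ index the entries of the minimizer whose magnitude exceeds $\omega$.
- Let $\hat S_t$ minimize $\|\Phi(M_t-x)\|$ over $x$ supported on $\hat T_t$. Set $\hat L_t=M_t-\hat S_t$.

**Algorithm 1** (ReProCS [1], [2]). Start with $\hat P=\hat P_0$. Split the first $K\alpha$ frames of interval $j\ge1$ into $K$ blocks of length $\alpha$. At the end of block $k$, let $\hat P_{j,{\rm new},k}$ be the top left singular vector of the matrix whose columns are $(I-\hat P_{j-1}\hat P_{j-1}')\hat L_t$, for $t$ in that block. Set $\hat P=[\hat P_{j-1}\ \hat P_{j,{\rm new},k}]$. The result after block $K$ is $\hat P_j$.

ReProCS never revises its old columns. Our second algorithm refits all of them. Let $\mathcal I_j$ be the first $\alpha$ times of interval $j$. We say that $Q$ *fits* $\mathcal I_j$ if
$$\min_x\|(M_t-Qx)_{\hat T_t^c}\|\le\sigma\quad\text{for all }t\in\mathcal I_j .$$
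Write $Q_i$ for the first $r_i$ columns of $Q$. Let $\mathcal F_j$ be the set of $n\times r_j$ basis matrices $Q$ such that $\kappa_{2s}(Q)\le\kappa$, $\mathrm{SE}_F(\hat P_0,Q_0)\le\zeta$, and $Q_i$ fits $\mathcal I_i$ for $1\le i\le j$.

**Algorithm 2** (refitting). Use $\xi=2\gamma$ and $\omega=7\xi$. Start with any $\hat P\in\mathcal F_0$. At the end of $\mathcal I_j$, $j\ge1$, pick any $\hat P_j\in\mathcal F_j$ and set $\hat P=\hat P_j$. Stop if $\mathcal F_j$ is empty.

### B. Main Results

**Definition 4.1.** Consider two instances with the same $\hat P_0$, change times and parameters. They are *$\epsilon$-hard* if the following holds for every estimator, possibly randomized and offline, that returns an $n\times r$ basis matrix $\hat P$ and vectors $\hat L_t$. Each of the events
$$\mathrm{SE}(\hat P,P_J)\ge\epsilon\qquad\text{and}\qquad\max_t\|\hat L_t-L_t\|\ge\epsilon$$
has probability at least $0.4$ on at least one of the two instances.

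**Theorem 4.2** (lower bound, correlated case). Let $0<b<1$, $\mu>1$ and $\sigma>0$. Suppose that $J\ge C$, $n\ge6sr/\kappa^2$ and $\alpha\ge CJ^2\log t_{\max}$. Then, for every $S_{\min}$, there are two instances with $\hat P_0=P_0$ and $T_t\subseteq\{1\}$ that are $\epsilon$-hard for
$$\epsilon=\min\Big\{\frac\kappa4,\ \frac{\sigma}{C\sqrt J}\,e^{\sqrt{\theta J}}\Big\}.$$
If $\sigma$ is replaced by $\sigma/(10t_{\max})$ in this formula, the $W_t$'s can be taken i.i.d., zero mean and independent of the $L_t$'s and $S_t$'s.

**Theorem 4.3** (lower bound, independent case). Let $b=0$, $\sigma=0$, $\mu>1$ and $\zeta>0$. Fix $0<p<\rho$ with $\mu p\le\delta_*^2$. Suppose that $r_0\ge1/(\mu p)$, $n\ge6sr/\kappa^2$ and $\alpha\ge C\log t_{\max}$, where $C$ also depends on $p$. Then, for every $S_{\min}$, there are two instances with $T_t\subseteq\{1\}$ that are $\epsilon$-hard for
$$\epsilon=\tfrac14\min\{\kappa,\ \zeta(1-\mu p)^{-J/2}\}.$$

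**Theorem 4.4** (upper bounds). Let $\sigma>0$. For $j\ge1$, define $\epsilon_j$ as follows.

1. If $0<b<1$, let $\epsilon_j:=Cj^C(\sigma+\zeta)\,e^{\sqrt{\phi\theta j}}$.
2. If $b=0$ and $\phi\mu\rho<w<1$, let $\epsilon_j:=C(\sigma+\zeta)(1-w)^{-j/2}$. Here $C$ also depends on $w$ and $\kappa$.

Suppose that $S_{\min}>28\gamma$, $\epsilon_J\le1/(2\sqrt r)$ and $\alpha\ge CJ^{3/2}nr\log(n/\sigma)$. Then, on every instance, w.p. at least $1-n^{-10}$, Algorithm 2 satisfies $\hat T_t=T_t$ for all $t$ and, for all $j\ge1$,
$$\mathrm{SE}_F(\hat P_j,P_j)\le\epsilon_j,\qquad \|\hat L_t-L_t\|\le4\gamma\sqrt r\,\epsilon_j\quad(t_j+\alpha\le t<t_{j+1}).$$

**Theorem 4.5** (ReProCS). Let $0<b<1$, $\sigma=0$ and $\zeta>0$, and let the entries of the $\nu_t$'s be independent fair signs. Suppose that $n\ge6sr/\kappa^2$, $t_{j+1}-t_j\ge K\alpha$ and $\alpha\ge Cr\log(nK)$. For every $S_{\min}$ there is an instance with the following properties.

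1. $T_t\subseteq\{1\}$ is determined by $\nu_0,\dots,\nu_{t-1}$, and is empty unless $\lceil2/\rho\rceil$ divides $t$.
2. For any $\xi,\omega$, w.p. at least $1-n^{-10}$, either Algorithm 1 has $\hat T_t\ne T_t$ for some $t$, or
$$\mathrm{SE}(\hat P_j,P_j)\ge\tfrac12\min\{1,\ \zeta(1+1/C)^j\}\quad\text{for all }j\le J.$$

*Proof:* An outline is in Section IV-D. The complete proofs are in Sections V–VIII.

### C. Discussion

Suppose that Theorems 4.2 and 4.4 both apply, that $\zeta\le\sigma$, and that $\sigma$ is small enough for the cap $\kappa/4$ to be inactive. Their leading exponents differ by the factor $\sqrt\phi<1.05$. If $\kappa\le J^{-1/4}$, then $\sqrt{\phi\theta J}\le\sqrt{\theta J}+\sqrt\theta$, and so the optimal subspace error is
$$\sigma\exp\Big(\sqrt{\mu J\log\tfrac1b\log\tfrac1{1-\rho}}+O(\log J)\Big).$$
Comparing with Theorem 4.3, temporal correlation helps the best estimator. Any fixed $b>0$ reduces the number of bits of accuracy lost over $J$ changes from order $J$ or more to order $\sqrt J$.

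The examples fit the parameter range of [1]. Take $b\le0.2$, $\mu\le1.5$ and $\kappa=0.15$. In the notation of that paper, set
$$c=1,\qquad \gamma_*=\gamma_{\rm new}=\gamma,\qquad \lambda^-=\lambda^-_{\rm new}=1/\mu,\qquad \lambda^+=\lambda^+_{\rm new}=\sqrt2/\mu .$$
Then $f=g=\sqrt2$ and $\eta=\mu/(\sqrt2(1-b)^2)<1.7$. The accuracy $\zeta=10^{-4}r^{-3}$ is admissible, and $\alpha$ and $S_{\min}$ can be as large as required.

So the noise-free instances of Theorems 4.3 and 4.5 meet all the hypotheses of the main theorem of [1] other than its condition on the algorithm's estimates. For large $J$ they violate its conclusion. Hence that condition cannot be replaced by a bound on the row outlier fraction alone, however small the constant $\rho$ is. This is consistent with [4], [5], which also assume independence.

There are three limitations. First, the innovations in Theorems 4.2 and 4.3 have uncorrelated but dependent entries, as [1] permits. Second, for $b>0$, our bound for all estimators needs $\sigma>0$. The noise in the example only rounds one small entry to zero. Third, Algorithm 2 serves only to show tightness. We do not know an efficient implementation, and we do not claim that its requirement on $\alpha$ or the factor $\phi$ is necessary.

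### D. Proof Outline

Here is an informal derivation of the exponent. Suppose that one row of $P_j$ is wrong by a vector $d$, and put $F=\log(\|d\|/\sigma)$. The mistake goes unnoticed if that row is corrupted whenever $|d'a_t|>\sigma$.

Suppose that $d'\nu_t\ne0$ only with probability $p$. Each such event takes about $F/\beta$ frames to decay to the noise level. The outlier budget covers these frames if $(1-p)^{F/\beta}\ge1-\rho$, which allows $p\approx\beta\ell/F$.

For bounded, uncorrelated innovations, such a $p$ is possible only if no entry of $d$ carries more than a fraction $\mu p$ of $\|d\|^2$. So one new direction can raise $F$ by about $\mu p/2=\theta/(2F)$. Summing over the changes gives $F\approx\sqrt{\theta J}$.

Section V builds an example along these lines. Sections VI and VII show that the same recursion, up to the factor $\phi$, holds for arbitrary innovation laws and errors spread over many rows. Section VIII uses a different mechanism. Frames selected using the previous innovation carry a spurious correlation between the old and new coefficients, and ReProCS absorbs it into each new column.

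## V. Proof of Theorems 4.2 and 4.3

We first construct the innovations, and then two instances that generate the same data. The second step is Le Cam's two-point method.

**Lemma 5.1.** Let $\mu>1$, $d\ne0$ and $\delta:=\|d\|_\infty/\|d\|\le\delta_*$. There is a random vector $\nu$ with $\mathbf E\nu=0$, $\mathbf E\nu\nu'=I/\mu$ and $\|\nu\|_\infty\le1$ such that $|d'\nu|=\|d\|/\delta$ w.p. $\delta^2/\mu$, and $d'\nu=0$ otherwise.

We call the first outcome a *jump*.

*Proof:* Let $u=d/\|d\|$ and $p=\delta^2/\mu$, and take $\chi$ from Lemma 2.3. With probability $p$, let $\nu=\pm u/\delta$ with a fair sign. Otherwise let
$$\nu=(I-uu')\chi/\sqrt{\mu-\delta^2}.$$
The mean is zero. Since $\mu-\delta^2=\mu(1-p)$, the covariance is $uu'/\mu+(I-uu')/\mu=I/\mu$. Finally, $\|(I-uu')\chi\|_\infty\le1+4\delta$, and $(1+4\delta)^2+\delta^2\le1+17\delta\le\mu$. ∎

For $d\in\mathbb R^r$, let $d_{(j)}$ be its first $r_j$ entries, and put $x_t:=d_{(j)}'a_t$ in interval $j$. Then $x_t=bx_{t-1}+d_{(j)}'\nu_t$.

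Let $U$ consist of $r$ columns of the orthogonal discrete cosine matrix of size $n-1$. Its squared entries are at most $2/(n-1)$. For $\lambda>0$ with $h:=\lambda\|d\|\le\kappa/2$, define
$$P_J^\pm:=\begin{bmatrix}\pm\lambda d'\\ U(I-\lambda^2dd')^{1/2}\end{bmatrix},\qquad \hat P_0:=P_0^+ .$$
These are basis matrices. If $n\ge6sr/\kappa^2$, then
$$\kappa_{2s}^2(P_J^\pm)\le h^2+4sr/(n-1)\le\kappa^2 .$$
Since $(P_j^+)'P_j^-=I-2\lambda^2d_{(j)}d_{(j)}'$, at most one principal angle between $P_j^+$ and $P_j^-$ is nonzero. Computing its sine gives
$$\mathrm{SE}_F(P_0^+,P_0^-)\le2\lambda\|d_{(0)}\|,\qquad \mathrm{SE}(P_J^+,P_J^-)=2h\sqrt{1-h^2}\ge h. \tag{2}$$

**Lemma 5.2.** Let $n\ge 6sr/\kappa^2$ and $2\lambda\|d_{(0)}\|\le\zeta$. Let $Y_t\in\{0,1\}$ be a function of $\nu_0,\dots,\nu_t$. Suppose that

1. $\lambda|x_t|\le\sigma$ whenever $Y_t=0$; and
2. w.p. at least $0.98$, every sum of $\alpha$ consecutive $Y_t$'s is at most $\rho\alpha$, and $\max_t|x_t|\ge\|d\|/2$.

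Then $P_J^\pm$ extend to two $(h/2)$-hard instances with $T_t\subseteq\{1\}$. If item 1 holds with $\sigma/(10t_{\max})$ in place of $\sigma$, the noise can be taken i.i.d., zero mean and independent of everything else.

*Proof:* Use the same innovations in both instances, and generate the outliers and noise as follows.

- If $Y_t=1$, let $S_t=(S_{\min}+\gamma\sqrt r-(L_t)_1)e_1$ and $W_t=0$.
- If $Y_t=0$, let $S_t=0$ and $W_t=-(L_t)_1e_1$.
- From the first time at which this rule would exceed the outlier budget, set $S_t=W_t=0$ instead.

Since $(L_t)_1=\pm\lambda x_t$ and $\|L_t\|\le\gamma\sqrt r$, Assumption 3.2 holds.

On the event in item 2, the two data sequences are identical. So are the two outputs of an estimator, if we use the same internal randomness. On that event the two subspaces are at distance at least $h$ by (2), and
$$\max_t\|L_t^+-L_t^-\|=2\lambda\max_t|x_t|\ge h .$$
By the triangle inequality, for each event in Definition 4.1 with $\epsilon=h/2$, its probabilities on the two instances sum to at least $0.98$.

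For the last claim, keep the outliers and let $W_t$ be $e_1$ times an independent uniform variable on $[-\sigma,\sigma]$. Condition on innovations for which the event in item 2 holds. The two laws of each $M_t$ are then at total variation distance at most $1/(10t_{\max})$. So the data can be coupled to agree, together with that event, w.p. at least $0.88$. The same argument applies. ∎

*Proof of Theorem 4.2:* Put $N_j:=\sinh^2\sqrt{\theta j}$, and define
$$d_{(0)}=0,\qquad d_{r_0+j}:=\sqrt{N_j-N_{j-1}}\quad(1\le j\le J).$$
Then $\|d_{(j)}\|^2=N_j$ and $P_0^+=P_0^-$.

As a function of $j$, $N_j$ is a power series with nonnegative coefficients, and so it is convex. Hence the last entry of $d_{(j)}$ is its largest. Let $\delta_j:=\|d_{(j)}\|_\infty/\|d_{(j)}\|$. Convexity and $\coth x\le1+1/x$ give
$$\frac1j\le\delta_j^2\le\sqrt{\frac\theta j}\coth\sqrt{\theta j}\le\sqrt{\frac\theta j}+\frac1j . \tag{3}$$
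Let $p_j:=\delta_j^2/\mu\le1/\mu<1$. By (3), there is a constant $C_1$ such that
$$-\log\big(1-\max\{p_{j-1},p_j\}\big)\le\frac1\mu\sqrt{\frac\theta j}+\frac{C_1}j\qquad(j\ge2). \tag{4}$$
Fix an integer $k_0$ with $\sqrt\theta\,(k_0/\mu-C_1/\beta)\ge1$, and put
$$m_j:=\lfloor\sqrt{\theta j}/\beta\rfloor-k_0 .$$
Fix a constant $j_0\ge2$ such that $m_j\ge1$ and $\delta_j\le\delta_*$ for all $j\ge j_0$. By assumption, $J\ge j_0$.

In intervals $j<j_0$, let $\nu_t$ have independent fair entries $\pm\mu^{-1/2}$, and set $Y_t=0$. In intervals $j\ge j_0$, draw $\nu_t$ from Lemma 5.1 applied to $d_{(j)}$, and set $Y_t=1$ exactly when a jump occurs in $(t-m_j,t]$. We now check the two items of Lemma 5.2.

*Item 1.* The innovations of the intervals before $j_0$ contribute at most $\gamma\|d_{(j_0)}\|_1\le C$ to $|x_t|$. By (3), a jump in or before interval $j$ has size at most $\sqrt j\,e^{\sqrt{\theta j}}$. So if $t$ is in interval $j\ge j_0$ and $Y_t=0$, then
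$$|x_t|\le C+\gamma b^{m_j}\sqrt j\,e^{\sqrt{\theta j}}\le C+\gamma e^{\beta(k_0+1)}\sqrt j\le C_2\sqrt J .$$
Thus item 1 holds for $\lambda:=\min\{\sigma/(C_2\sqrt J),\ \kappa/(2\|d\|)\}$.

*Item 2.* Let $t$ be in interval $j\ge j_0$. Since $m_J\le\alpha$, the window $(t-m_j,t]$ meets only intervals $j-1$ and $j$. By (4),
$$-\log\mathbf P(Y_t=0)\le\Big(\frac{\sqrt{\theta j}}\beta-k_0\Big)\frac1\mu\sqrt{\frac\theta j}+\frac{\sqrt{\theta j}}\beta\cdot\frac{C_1}j\le\ell-\frac1{\sqrt j}.$$
Therefore $\mathbf EY_t\le\rho-(1-\rho)/\sqrt J$. This bound also holds for $j<j_0$, because $J\ge C$.

A sum of $\alpha$ consecutive $Y_t$'s depends on at most $2\alpha$ independent jump indicators. Each of them changes it by at most $m_J\le C\sqrt J$. By Theorem 2.2 and a union bound, some such sum exceeds $\rho\alpha$ w.p. at most $t_{\max}e^{-\alpha/(CJ^2)}\le0.01$.

By (3), interval $J$ contains a jump w.p. at least $1-e^{-\alpha/(\mu J)}\ge0.99$. At such a time, $|x_t-bx_{t-1}|\ge\|d\|$, and so $\max_t|x_t|\ge\|d\|/2$.

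Lemma 5.2 now applies. Since $\|d\|\ge e^{\sqrt{\theta J}}/4$ for $J\ge C$, it gives the stated $\epsilon$. For independent noise, use $\sigma/(10t_{\max})$ in the definition of $\lambda$. ∎

*Proof of Theorem 4.3:* Let every entry of $d_{(0)}$ be $r_0^{-1/2}$, and let
$$d_{r_0+j}^2=\mu p(1-\mu p)^{-j}.$$
Then $\|d_{(j)}\|^2=(1-\mu p)^{-j}$. Also $\|d_{(j)}\|_\infty^2\le\mu p\|d_{(j)}\|^2$, with equality for $j\ge1$.

In every interval, draw $\nu_t$ from Lemma 5.1 applied to $d_{(j)}$, and let $Y_t$ indicate a jump at time $t$. Because $b=0$, we have $x_t=0$ whenever $Y_t=0$. So item 1 of Lemma 5.2 holds with $\sigma=0$.

The $Y_t$'s are independent, with mean at most $p<\rho$, and with mean exactly $p$ in interval $J$. So the event in item 2 fails w.p. at most
$$t_{\max}e^{-2(\rho-p)^2\alpha}+e^{-p\alpha}\le0.02 .$$
Apply the lemma with $\lambda=\min\{\zeta/2,\ \kappa/(2\|d\|)\}$. ∎

## VI. Main Lemma and Proof of Theorem 4.4

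The following lemma says that, for any dense subspace that fits the data, the new direction carries only a small share of the total error.

**Lemma 6.1.** Let $0<b<1$, $0<\sigma\le1/2$ and $j\ge1$. There is a constant $p_0>0$ such that the following holds for $0<p\le p_0$ and $\alpha\ge Cp^{-3}nr\log(n/(p\sigma))$.

With probability at least $1-n^{-11}$, every $n\times r_j$ basis matrix $Q$ that has $\kappa_{2s}(Q)\le\kappa$ and fits $\mathcal I_j$ with the true supports satisfies
$$\|(I-QQ')P_{j,\rm new}\|\le(1+2p)\sqrt{\phi\mu p}\ \mathrm{SE}_F(Q,P_j)+C\sigma p^{-1/2}e^{\beta\ell/p}. \tag{5}$$

We prove it in Section VII.

*Proof of Theorem 4.4:* We first bound the error of any $Q\in\mathcal F_j$, assuming that all supports so far have been recovered. Put $E_i:=\mathrm{SE}_F^2(Q_i,P_i)$. Then $E_0\le4\zeta^2$. Since the span of $Q_i$ contains that of $Q_{i-1}$,
$$E_i\le E_{i-1}+\|(I-Q_iQ_i')P_{i,\rm new}\|^2. \tag{6}$$

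*The case $b>0$.* Put
$$F_i:=\sqrt{\phi\theta(i+i_0)},\qquad p_i:=\beta\ell/F_i,\qquad w_i:=(1+p_i)(1+2p_i)^2\phi\mu p_i .$$
Here $i_0\ge1$ is a constant, large enough that $p_i\le p_0$ and $w_i\le1/2$. Since $1/p_i\le C\sqrt J$ and $J\le n$, Lemma 6.1 applies to interval $i$ with $p=p_i$. It holds for all $i\le J$ together w.p. at least $1-n^{-10}$.

Insert (5) into (6), and use $(x+y)^2\le(1+p_i)x^2+2y^2/p_i$. This gives
$$(1-w_i)E_i\le E_{i-1}+Ci\sigma^2e^{2F_i}.$$
We have $\phi\mu p_i=\phi\theta/F_i\le2(F_i-F_{i-1})$ and $p_i^2\le C/i$. Therefore
$$-\log(1-w_i)\le w_i+w_i^2\le2(F_i-F_{i-1})+C/i .$$
So $G_i:=E_ie^{-2F_i}$ obeys $G_i\le e^{C/i}G_{i-1}+Ci\sigma^2$. It follows that $G_j\le Cj^C(\zeta^2+\sigma^2)$. Since $F_j\le\sqrt{\phi\theta j}+C$, we get $E_j\le\epsilon_j^2$.

*The case $b=0$.* Fix a small constant $\delta>0$. Apply Theorem 2.2 to each entry of $\hat\Sigma_i:=\frac\mu\alpha\sum_{t\in\mathcal I_i}\nu_t\nu_t'$. Since $\alpha\ge Cr^2\log n$, we get $\|\hat\Sigma_i-I\|\le\delta$ for all $i$, w.p. at least $1-n^{-10}$.

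Let $\Phi=I-Q_iQ_i'$ and $D=\Phi P_i$. Since $Q_i$ fits $\mathcal I_i$, there are vectors $z_t$ supported on $T_t$ with $\|D\nu_t-\Phi z_t\|\le2\sigma$. Cauchy–Schwarz in each row, followed by (1), gives
$$\Big\|\frac1\alpha\sum_t\nu_{t,\rm new}z_t\Big\|\le\Big(\frac\rho\alpha\sum_t\|z_t\|^2\Big)^{1/2}\le\sqrt{\phi\rho}\,\Big(\sqrt{(1+\delta)E_i/\mu}+2\sigma\Big).$$
The last column of $D\hat\Sigma_i$ is $\frac\mu\alpha\sum_t\nu_{t,\rm new}D\nu_t$. Hence
$$\|\Phi P_{i,\rm new}\|\le\big(\sqrt{(1+\delta)\phi\mu\rho}+\delta\big)\sqrt{E_i}+C\sigma .$$
For $\delta$ small enough, (6) gives $(1-w)E_i\le E_{i-1}+C\sigma^2$. So again $E_j\le\epsilon_j^2$.

*Support recovery.* We use induction on $t$. Suppose that all earlier supports were recovered. Then $P_i\in\mathcal F_i$ at every update so far, so the algorithm has not stopped, and the bounds above apply.

If $t$ is in interval $j$, the current $\hat P$ is therefore within $\epsilon_J$ of $P_{j-1}$ or of $P_j$. With $\Phi=I-\hat P\hat P'$,
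$$\|\Phi(L_t+W_t)\|\le\epsilon_J\gamma\sqrt r+\gamma+\sigma\le2\gamma=\xi .$$
Theorem 2.1 and $S_{\min}>14\xi$ give $\hat T_t=T_t$.

For $t\ge t_j+\alpha$, the middle term $\gamma$ is absent. Then (1) gives $\|\hat S_t-S_t\|\le\sqrt\phi\,(\epsilon_j\gamma\sqrt r+\sigma)$. The bound on $\hat L_t-L_t=W_t-(\hat S_t-S_t)$ follows, since $\sigma\le\epsilon_j$. ∎

## VII. Proof of Lemma 6.1

Fix an integer $k_1\ge2$ with
$$(1-\rho)k_1/2\ge3+4(\ell+2)(1+2.2/\beta).$$
Let $p_0:=1/k_1$ and $m:=\lceil\ell/p\rceil+k_1$. Then $mp\le\ell+2$ and $b^{-m}\le Ce^{\beta\ell/p}$. Also $(1-p)^m\le(1-\rho)(1-k_1p/2)$, and so
$$(1-p)^m+4mp^2(1+2.2/\beta)\le1-\rho-3p. \tag{7}$$

Call $Q$ *admissible* if it is an $n\times r_j$ basis matrix with $\kappa_{2s}(Q)\le\kappa$. For such a $Q$, write $\Phi=I-QQ'$ and $D=\Phi P_j$. Let $\mathcal E_Q$ be the event that there are $s$-sparse vectors $z_t$, $t\in\mathcal I_j$, such that
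$$\|Da_t-\Phi z_t\|\le3\sigma\quad\text{for all }t\in\mathcal I_j,$$
and each coordinate of $z_t$ is nonzero for at most $\rho\alpha$ values of $t$. This event depends only on the innovations.

We show that $\mathcal E_Q$ is very unlikely for a fixed $Q$ that violates (5), and then take a union bound over a net.

### A. The sparse discrepancy is nearly an AR process

It is remarked in [1] that the differences $L_t-bL_{t-1}$ remove the temporal correlation. We apply the same differencing to the $z_t$'s.

Fix an admissible $Q$. For $v\in\mathbb R^{r_j}$, let $\psi(v)$ minimize $\|Dv-\Phi u\|$ over $2s$-sparse $u$. Break ties by a fixed ordering of the supports. Put $R(v):=Dv-\Phi\psi(v)$. Since $\Phi\psi(v)$ is an orthogonal projection of $Dv$, (1) gives
$$\|R(v)\|\le\|Dv\|,\qquad\|\psi(v)\|^2\le\phi\|Dv\|^2. \tag{8}$$

Suppose that $u$ is $2s$-sparse and $\|Dv-\Phi u\|\le6\sigma$. Then $\|R(v)\|\le6\sigma$ and $\|\Phi(u-\psi(v))\|\le12\sigma$. Since $\kappa_{4s}^2(Q)\le0.18$, it follows from (1) that $\|u-\psi(v)\|\le14\sigma$.

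On $\mathcal E_Q$, this applies to $(v,u)=(a_{t_j},z_{t_j})$. It also applies to $(v,u)=(\nu_t,z_t-bz_{t-1})$ for every later $t\in\mathcal I_j$. Define
$$y_{t_j}:=\psi(a_{t_j}),\qquad y_t:=by_{t-1}+\psi(\nu_t).$$
Then, on $\mathcal E_Q$ and for $t\in\mathcal I_j$,
$$\|y_t-z_t\|\le14\gamma\sigma,\qquad\text{and}\qquad\|R(\nu_t)\|\le6\sigma\ \text{ if }t>t_j. \tag{9}$$

### B. Its innovations are rarely large

Let $\nu$ have the innovation law of interval $j$. For each coordinate $i$, let $\bar x_i$ be a median of $\psi_i(\nu)$. Choose $\tau_i\ge0$ with
$$\mathbf P(|\psi_i(\nu)-\bar x_i|>\tau_i)\le p\le\mathbf P(|\psi_i(\nu)-\bar x_i|\ge\tau_i).$$
Call $Q$ *good* if
$$\|\tau\|\le56\gamma\sigma b^{-m}p^{-1/2}\qquad\text{and}\qquad\mathbf P(\|R(\nu)\|>6\sigma)\le p^3. \tag{10}$$
This is a deterministic property of $Q$. We claim that, if $Q$ is not good, then
$$\mathbf P(\mathcal E_Q)\le\max\{nm\,e^{-2p^2\alpha/m},\ e^{-p^3(\alpha-1)}\}. \tag{11}$$

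If the second condition in (10) fails, this follows from (9) and independence.

Suppose that the first condition fails. Let $Z_{t,i}$ indicate that $|(y_t)_i|<\tau_ib^m/4$. For $t\ge t_j+m$,
$$y_t=b^my_{t-m}+\sum_{k=0}^{m-1}b^k\psi(\nu_{t-k}).$$
So Lemma 2.4 and (7) give $\mathbf E[Z_{t,i}\,|\,\nu_0,\dots,\nu_{t-m}]\le1-\rho-3p$.

Split these times into residue classes modulo $m$. Each class has at most $\alpha/m$ elements. Apply item 2 of Theorem 2.2 to each class and each $i$, with $x=p\alpha/m$. Except w.p. at most $nm\,e^{-2p^2\alpha/m}$, we get
$$\sum_{t\in\mathcal I_j}Z_{t,i}\le m+(1-\rho-2p)\alpha\le(1-\rho-p)\alpha\qquad\text{for all }i,$$
where we used $m\le p\alpha$.

Suppose that $\mathcal E_Q$ also holds. Then, for each $i$, there are at least $p\alpha$ times at which $(z_t)_i=0$ and $|(y_t)_i|\ge\tau_ib^m/4$. By (9),
$$\frac{p\alpha\,b^{2m}}{16}\|\tau\|^2\le\sum_{t\in\mathcal I_j}\|y_t-z_t\|^2\le\alpha(14\gamma\sigma)^2 .$$
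This is the first condition in (10), a contradiction. So (11) holds.

### C. A good matrix satisfies (5)

Because $\mathbf E\nu\nu'=I/\mu$,
$$\Phi P_{j,\rm new}=\mu\,\mathbf E[\nu_{\rm new}D\nu]=\mu\,\Phi\,\mathbf E[\nu_{\rm new}\psi(\nu)]+\mu\,\mathbf E[\nu_{\rm new}R(\nu)]. \tag{12}$$
Also $\mathbf E\|D\nu\|^2=\|D\|_F^2/\mu$. By (8), (10) and Cauchy–Schwarz,
$$\|\mathbf E[\nu_{\rm new}R(\nu)]\|\le6\sigma+p^{3/2}\|D\|_F/\sqrt\mu .$$

For the other term, let $H_i$ be $\psi_i(\nu)-\bar x_i$ soft-thresholded at level $\tau_i$. It is a 1-Lipschitz function of $\psi_i(\nu)$, so $\operatorname{Var}H_i\le\mathbf E\psi_i(\nu)^2$. It is nonzero w.p. at most $p$, so $(\mathbf E|H_i|)^2\le p\,\mathbf EH_i^2$. In particular, $(1-p)\mathbf EH_i^2\le\operatorname{Var}H_i$. Together these give
$$(\mathbf E|H_i|)^2\le\frac p{1-p}\,\mathbf E\psi_i(\nu)^2 .$$

Since $\mathbf E\nu_{\rm new}=0$ and $|\nu_{\rm new}|\le1$,
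$$|\mathbf E[\nu_{\rm new}\psi_i(\nu)]|\le\mathbf E|\psi_i(\nu)-\bar x_i|\le\tau_i+\mathbf E|H_i| .$$
Taking the Euclidean norm over $i$ and using (8),
$$\|\mathbf E[\nu_{\rm new}\psi(\nu)]\|\le\|\tau\|+\sqrt{\frac{\phi p}{\mu(1-p)}}\ \|D\|_F .$$

Insert both bounds into (12), and use $(1-p)^{-1/2}\le1+p$. We get
$$\|\Phi P_{j,\rm new}\|\le(1+2p)\sqrt{\phi\mu p}\,\|D\|_F+\mu\|\tau\|+6\mu\sigma .$$
By (10) and $b^{-m}\le Ce^{\beta\ell/p}$, this implies (5).

### D. From a fixed matrix to all matrices

Let $\mathcal N$ be a maximal $\delta$-separated set of admissible matrices in the spectral norm, where $\delta:=\sigma/(3\gamma\sqrt r)$. By volume comparison, $|\mathcal N|\le(1+2/\delta)^{nr}$. Use (11), $m\le C/p$ and the assumption on $\alpha$. With probability at least $1-n^{-11}$, every $\tilde Q\in\mathcal N$ for which $\mathcal E_{\tilde Q}$ holds is good.

Now let $Q$ be admissible and fit $\mathcal I_j$ with the true supports. Pick $\tilde Q\in\mathcal N$ within $\delta$ of it. For each $t\in\mathcal I_j$ there is an $x$ with $\|(L_t-Qx)_{T_t^c}\|\le2\sigma$. By denseness,
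$$\|x\|\le\sqrt\phi\,(\gamma\sqrt r+1)\le3\gamma\sqrt r .$$
Hence $\|(L_t-\tilde Qx)_{T_t^c}\|\le3\sigma$. Taking $z_t$ to be the restriction of $L_t-\tilde Qx$ to $T_t$ shows that $\mathcal E_{\tilde Q}$ holds. So $\tilde Q$ is good and satisfies (5).

Finally, $\|(QQ'-\tilde Q\tilde Q')P_j\|_F\le2\delta\sqrt r\le\sigma$. Thus $Q$ satisfies (5) with a larger $C$. ∎

## VIII. Proof of Theorem 4.5

Let $P_J$ be the matrix $U$ of Section V with a zero row added on top. For $d\in\mathbb R^{r_j}$, call the column span of $P_j+e_1d'$ the *graph* of $d$. Its distance from $P_j$, in either metric, is $\|d\|/\sqrt{1+\|d\|^2}$. Let $\hat P_0$ span the graph of a vector of norm $\zeta$.

We analyze the run of Algorithm 1 in which $\hat T_t$ is replaced by $T_t$. The actual run coincides with it unless some support estimate is wrong. Put
$$q:=\lceil2/\rho\rceil,\qquad c_0:=b^2/(16q).$$
It suffices to prove the following claim. Suppose that $\hat P_{j-1}$ spans the graph of $d\ne0$. Then, conditionally on the innovations before $t_j$, w.p. at least $1-n^{-11}$, $\hat P_j$ spans the graph of $(d,d_{\rm new})$ with
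$$d_{\rm new}\ge c_0\|d\|/(2\gamma^2). \tag{13}$$
Indeed, each change then multiplies $\|d\|^2$ by at least $1+c_0^2/(4\gamma^4)$.

### A. The supports

Call a time $t$ in interval $j$ *eligible* if $t>t_j$ and $q$ divides $t$. Set $S_t=S_{\min}e_1$ if $t$ is eligible and
$$(d'\nu_{t-1,*})\,\nu_{t-1,\rm new}>0 .$$
Set $S_t=0$ otherwise. Use no outliers in interval $0$, or if $\hat P_{j-1}$ does not span a graph. Any $\alpha$ consecutive times contain at most $\lceil\alpha/q\rceil\le\rho\alpha$ outliers.

### B. The uncorrupted frames are biased

Put $x_t:=d'a_{t,*}/\|d\|$ and $y_t:=a_{t,\rm new}$. Given the past, these two processes are independent and $\mathbf Ey_t=0$. So $\mathbf E[x_ty_t]=0$.

For an eligible $t$, let $X:=d'\nu_{t-1,*}/\|d\|$ and $Y:=\nu_{t-1,\rm new}$. Write $x_t=bX+\tilde x$ and $y_t=bY+\tilde y$. Then $X,Y,\tilde x,\tilde y$ are independent, $X$ and $Y$ are symmetric, and $\mathbf E\tilde y=0$. Therefore
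$$\mathbf E[\mathbf 1_{\{XY>0\}}x_ty_t]=b^2\,\mathbf E\max\{XY,0\}=\tfrac12b^2\,\mathbf E|X|\ge b^2/4 .$$
The last step uses Hölder's inequality with $\mathbf EX^2=1$ and $\mathbf EX^4\le3$.

For a block, let $Z:=-\sum x_ty_t$, where the sum is over its uncorrupted times. The block has at least $\alpha/(2q)$ eligible times, so $\mathbf EZ\ge2c_0\alpha$.

Changing one innovation $\nu_u$ changes $x_ty_t$ by at most $4\gamma\sqrt r\,b^{t-u}$ for $t\ge u$. Among the supports in interval $j$, it can change only $T_{u+1}$. So it changes $Z$ by at most $5\gamma^2\sqrt r$. If $u$ is $l\ge1$ frames before the block, the change is at most $5\gamma^2\sqrt r\,b^{l-1}$. The squares of these bounds sum to at most $Cr\alpha$.

By Theorem 2.2, $Z\ge c_0\alpha$ in all $K$ blocks, except w.p. at most $Ke^{-\alpha/(Cr)}\le n^{-11}$.

### C. The projection PCA steps

Let $w:=\sqrt{1+\|d\|^2}$ and $g:=(e_1-P_{j-1}d)/w$. The vectors $P_{j,\rm new}$ and $g$ form an orthonormal basis for the orthogonal complement of $\hat P_{j-1}$ in the span of $[P_j\ e_1]$. We use coordinates in this basis.

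Write the $k$th estimate of the new direction as a multiple of $(1,\chi_k)$. The induction below shows that this is possible. Put $\chi_0=0$.

In block $k$, an uncorrupted frame has projection $(y_t,-\|d\|x_t/w)$. In a corrupted frame, the least squares step can choose the second coordinate freely. It minimizes the distance to the current estimate, and so the projection is $(y_t,\chi_{k-1}y_t)$.

Assume inductively that $\chi_{k-1}\ge0$. The second moment matrix of the block is then
$$\begin{bmatrix}A&B\\B&E\end{bmatrix},\qquad A\le\gamma^2,\quad E\ge0,\quad B\ge\frac{\|d\|Z}{w\alpha}\ge\frac{c_0\|d\|}w>0 .$$
Because $B>0$, its top eigenvector is $(1,\chi_k)$ with $\chi_k>0$. The eigenvector equations give
$$B\le B+E\chi_k=(A+B\chi_k)\chi_k .$$
So either $\chi_k^2>1/2$ or $\chi_k\ge B/(2\gamma^2)$. In both cases, $\chi_k\ge c_0\|d\|/(2\gamma^2w)$.

Finally, $g-we_1=-(P_{j-1}+e_1d')d/w$ lies in the span of $\hat P_{j-1}$. Hence $\hat P_j$ spans the graph of $(d,w\chi_K)$. This proves (13). ∎

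## Appendix

### A. Proof of Lemma 2.3

We follow the argument of [11]. Let $\Omega$ be the set of sign vectors $x$ with $|u'x|\le4$. Under the uniform distribution on sign vectors, Hoeffding's inequality gives $\mathbf P(\Omega^c)\le2e^{-8}<1/324$.

It suffices to show that the convex hull of $\{(x_ix_k)_{i<k}:x\in\Omega\}$ contains zero. A fair global sign then makes the mean zero as well.

Suppose that it does not. By separation, some $q(x)=\sum_{i<k}q_{ik}x_ix_k$ is negative on all of $\Omega$. We have $\mathbf Eq=0$, and we may scale so that $\mathbf Eq^2=1$.

Bonami's lemma [12, Ch. 9] states that $\mathbf Eq^4\le9^k(\mathbf Eq^2)^2$ for a polynomial of degree $k$ in independent fair signs. So $\mathbf Eq^4\le81$, and Hölder's inequality gives $\mathbf E|q|\ge1/9$. Hence
$$\sqrt{\mathbf P(q>0)}\ge\mathbf E\max\{q,0\}\ge1/18 .$$
This forces $\mathbf P(\Omega^c)\ge1/324$, a contradiction. ∎

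### B. Proof of Lemma 2.4

We may assume that $\tau>0$. We use the Bernoulli decomposition of [13, Theorem 2.1], an idea that goes back to Kolmogorov. Let $G$ be the quantile function of $X_0$, and let $\Delta(v):=G(v+1/2)-G(v)$. We can write
$$X_k=G(V_k)+B_k\Delta(V_k),$$
where $V_k$ is uniform on $(0,1/2)$, $B_k$ is a fair bit, and all of these are independent.

Let $p_-:=\mathbf P(X_0\le x_0-\tau)$ and $p_+:=\mathbf P(X_0\ge x_0+\tau)$. We have $G(v)\le x_0\le G(v+1/2)$. So $\Delta(v)\ge\tau$ if $v<p_-$ or $v>1/2-p_+$. These values of $v$ form a set of length at least $p$. Fix a subset $\mathcal A$ of length exactly $p$.

Call $k$ *active* if $V_k\in\mathcal A$, which happens w.p. $2p$. Its *weight* is $b^k\Delta(V_k)\ge\tau b^m$. Say that two active indices *collide* if the ratio of their weights lies in $(1/3,3)$.

For a given weight $g$ and a given $v\in\mathcal A$, at most $1+2.2/\log(1/b)$ integers $l$ satisfy $b^l\Delta(v)/g\in(1/3,3)$. Since the $V_k$'s are i.i.d., some collision occurs w.p. at most
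$$m(2p)^2\big(1+2.2/\log(1/b)\big).$$

Condition on $V_k$'s with no collision, and on the inactive bits. Two different choices of the active bits give sums that differ by at least
$$\tau b^m\big(1-\tfrac13-\tfrac19-\cdots\big)=\tau b^m/2 .$$
So at most one choice falls in the given open interval. The conditional probability is thus at most $2^{-N}$, where $N$ is the number of active indices. Finally, $\mathbf E\,2^{-N}=(1-p)^m$. ∎
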